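\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{An Approximation Scheme for Minimizing Expected Time to See an Object in a Polygon With a Fixed Number of Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimizing Expected Time to See an Object}
\institute{}
\maketitle

\begin{abstract}
A robot with omnidirectional vision of unlimited range starts at a given point of a polygon and looks for a stationary object whose position has a known, piecewise constant density. We give a polynomial-time approximation scheme for minimizing the expected detection time, in simple polygons and in polygons with any fixed number of holes. The previous guarantee, for simple polygons only, was a factor of $8+\eps$ plus an additive term, in pseudopolynomial time. The same method gives approximation schemes for the anchored watchman route and quota watchman route problems with a fixed number of holes.

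Some bound on the number of holes is necessary. Without one, it is NP-hard to approximate the expected detection time within any constant below $4$, even for a uniformly distributed object.
\end{abstract}

\section{Introduction and Related Work}
We study how a robot should move through a known floor plan in order to catch sight of a lost object as early as possible \textit{on average}. Sarmiento, Murrieta-Cid and Hutchinson posed this problem, showed it to be NP-hard in polygons with holes, and developed heuristics for it~\cite{smh03,smh09}. The work closest to ours is that of Nguyen~\cite{nguyen}, who extended the hardness to simple polygons and gave the first approximation guarantee. In a simple polygon, his algorithm takes pseudopolynomial time and finds a route with expected detection time at most $(8+8\eps)\OPT+2+2\eps$. We know of no later improvement, and of no constant factor for polygons with even one hole. We show that the factor $1+\eps$ is achievable in polynomial time whenever the number of holes is fixed.

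The worst-case version of the search is the watchman route problem of Chin and Ntafos~\cite{chin}. It is solvable in polynomial time in simple polygons. For polygons with $n$ vertices and arbitrarily many holes, Mitchell gave an $O(\log^2 n)$-approximation and a logarithmic lower bound~\cite{mitchell}. Huynh, Mitchell, Nguyen and Polishchuk~\cite{huynh} introduced the versions with an area quota or a length budget. They obtained approximation schemes in simple polygons, and a bicriteria approximation with a logarithmic loss in polygons with holes. Approximation schemes are also known for a fixed number of watchmen with a common starting point in a simple polygon~\cite{multi}, and for one watchman among transparent obstacles~\cite{seethrough}. The schemes of~\cite{huynh} use the fact that an optimal tour is essentially relatively convex. A route that is good on average need not be: it may pass a room several times before it pays to look inside.

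Our problem is also a relative of the minimum latency problem~\cite{blum}, for which Sitters~\cite{sitters}, improving on Arora and Karakostas~\cite{ak}, gave approximation schemes in trees and in the plane. Those schemes serve each client at one point. Our object can be seen from many distant places, and a dynamic program must avoid counting it more than once. General results that allow such overlap give polylogarithmic factors~\cite{im}.

Our results, all for a given starting point, unlimited range and a piecewise constant density, are the following.
\begin{enumerate}
\item In a polygon with $h$ holes, a route whose expected detection time is at most $(1+\eps)\OPT$ can be computed deterministically in time $N^{\poly(h,1/\eps)}$, where $N$ is the bit length of the input (Theorem~\ref{thm:main}).
\item For fixed $h$, the quota watchman route problem, and hence the watchman route problem, has a polynomial-time approximation scheme (Corollary~\ref{cor:quota}).
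\item If $h$ is unrestricted, approximating the expected detection time within $4-\eps$ is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}

The algorithm rests on three facts. An object that lies behind a single separating chord can be counted by a counter that runs once around a face of the route. All other objects can be certified by a bounded number of points, after short detours are added. Finally, some near-optimal route has bounded branchwidth as a plane graph, because the boundary of an obstacle-free region sees everything that its interior sees.

Several ingredients are borrowed. The reduction to boundedly many deadlines adapts the restart argument of Sitters~\cite{sitters}. Rounding a route outward to small cells follows~\cite{huynh}. The layering by dual distance is in the tradition of Baker~\cite{baker} and Klein~\cite{klein}. Sampling extreme points by direction is familiar from kernels~\cite{ahv}, and dynamic programming over the separators of an unknown solution appears, for example, in~\cite{mp}.

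\section{Preliminaries}
Let $P$ be a closed polygon with $n$ rational vertices and $h\ge0$ holes, bounded by $h+1$ disjoint simple cycles. The \textit{obstacles} are the $h$ open holes and the exterior. For topological arguments we add a point at infinity to the exterior. Two points \textit{see} each other if the segment between them lies in $P$, and $V(S)$ is the set of points seen from some point of $S$. We write $|\cdot|$ for length.

We are given a rational starting point $s\in P$ and a probability distribution $\mu$ on $P$. Its density is constant on each triangle of a given partition of $P$, and all these data are rational. The bit length of the input is $N$. A \textit{route} is a map $\gamma:[0,\infty)\to P$ of speed at most $1$ with $\gamma(0)=s$. If $T$ is the time at which the object is first seen, then
\[
f_\gamma(t)=\mu\bigl(P\setminus V(\gamma[0,t])\bigr),\qquad E[T\mid\gamma]=\int_0^\infty f_\gamma(t)\,dt .
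\]

\paragraph{\textbf{The expected detection time problem}} Find a route $\gamma$ for which $E[T\mid\gamma]$ is as small as possible. We denote the infimum by $\OPT$.

\medskip
Throughout, $1/\eps$ is an integer and $\eps\le 1/10$. Call $x\in P$ \textit{generic} if it is on no line through two vertices of $P$. Suppose that a generic $x$ sees a vertex $r$ and the ray $xr$ continues in $P$ beyond $r$. The part of the ray from $r$ to the next point of $\partial P$ is a \textit{window} of $x$. We use the usual description of a visibility polygon: $V(x)$ is closed, its boundary relative to $P$ is the union of the windows of $x$, and it contains all points close to a window on one side, the \textit{lit} side. Two distinct windows, possibly of different points, are disjoint, share one endpoint, or cross once in their interiors.

A window whose ends are on different obstacles is a \textit{bridge}. Any other window $c$ cuts $P$ in two. If $x\notin V(s)$ and $c$ separates $x$ from $s$, we call $c$ a \textit{gate} of $x$, and we write $F_c$ for the closed side that contains $x$.

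\begin{lemma}\label{lem:windows}
Let $x\notin V(s)$ be generic, and let $\alpha$ be a path in $P$ from $s$.
\begin{enumerate}
\item[(i)] If $x$ has a gate $c$, then $\alpha$ sees $x$ if and only if it meets $c$, or equivalently $F_c$.
\item[(ii)] If $x$ has no gate, then $\alpha$ sees $x$ if and only if it meets a bridge of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
A segment from $x$ cannot cross a window of $x$ from one side to the other. So $c\subseteq V(x)\subseteq F_c$ for a gate $c$, which gives (i). For (ii), a path that sees $x$ first enters $V(x)$ on some window $c$, and arrives from the unlit side. If $c$ were not a bridge, its lit side would be the side containing $x$. Then $s$ would be on the other side, and $c$ would be a gate. The converse holds because windows lie in $V(x)$.\done
\end{proof}

The next lemma bounds the range of relevant times. Put $f_0=1-\mu(V(s))$, a rational number of polynomial bit length.

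\begin{lemma}\label{lem:scale}
In polynomial time we can compute a number $\Lambda\le2^{\poly(N)}$ and a tour through $s$ of length at most $\Lambda$ that sees all of $P$, such that $f_\gamma(t)\ge f_0-\Lambda t$ for all $\gamma$ and $t$. In particular, $\OPT\ge f_0^2/(2\Lambda)$.
\end{lemma}
\begin{proof}
A tour through all vertices sees $P$. If a generic $x\notin V(s)$ is seen by time $t$, then a window of $x$ passes within distance $t$ of $s$. So $x$ is on a line that contains a vertex $r\neq s$ and passes within distance $t$ of $s$. For each $r$, these lines cover area $O(t\,\mathrm{diam}(P)^2/|rs|)$ in $P$. Sum over $r$ and multiply by the largest density.\done
\end{proof}

\section{Watchman Route Problem with Deadlines}\label{sec:deadlines}
Most of our work goes into the following problem.

\paragraph{\textbf{The watchman route problem with deadlines}} Given rational deadlines $0<\ell_1<\dots<\ell_K$ and rational weights $w_1,\dots,w_K\ge0$, find a route $\gamma$ that maximizes $\sum_i w_i\,\mu(V(\gamma[0,\ell_i]))$.

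\medskip
We will match the optimal value while exceeding each deadline by a factor of $1+O(\eps)$. No loss of probability is allowed, because the application in Section~\ref{sec:expected} concerns the probability that remains unseen, and this may be tiny. Put $\rho=\ell_K/\ell_1$ and $\ell_0=0$. For a sufficiently large absolute integer constant $C$, put
\[
y=C(h+1)^8/\eps,\qquad \eta=\frac{\eps\ell_1}{CK(n^2+y)} .
\]

\subsection{Discretization}
Take all lines through two vertices of $P$. Add the horizontal and vertical lines whose distance from $s$ is a multiple of $\eta$ and at most $10\ell_K$. The closed faces of this arrangement that lie in $P$, of any dimension, are \textit{cells}, and their vertices are \textit{corners}. Let $\sigma(p)$ be the smallest cell containing $p$. It is convex, and has perimeter at most $4\eta$ if $|sp|\le9\ell_K$.

Now add all lines through two corners, and let $\A$ be the plane graph formed by the part of the resulting arrangement in $P$. Its size is polynomial in $n,K,\rho,1/\eps$. A shortest path in a given homotopy class of $P$ bends only at vertices of $P$~\cite{hs}. Hence it lies in $\A$ if its ends are corners.

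The lines through two vertices of $\A$ cut $P$ into open \textit{regions}. As $x$ moves in a region, the radial order of the vertices of $\A$ around $x$ does not change, and neither does the order in which the rays between them meet the edges. Since $\partial P\subseteq\A$, each vertex and each edge of $\A$ sees all of a region or none of it. In each region not seen from $s$ we choose one point, a \textit{target}, and give it the probability of its region. From Section~\ref{sec:witness} on, all windows are windows of targets.

A \textit{plan} is a sequence of walks $\omega_1,\dots,\omega_K$ in $\A$, its \textit{phases}. The first starts at $s$, and each later one starts where its predecessor ends. We write $G_i$ for the subgraph traced by $\omega_1,\dots,\omega_i$, and $L_i=|\omega_1|+\dots+|\omega_i|$. The \textit{value} of the plan is $\sum_i w_i\,\mu(V(G_i)\setminus V(s))$. It is determined by which targets each $G_i$ sees.

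\begin{lemma}\label{lem:round}
For every route $\gamma$ there is a plan with $L_i\le(1+\eps)\ell_i$ and $\mu(V(G_i))\ge\mu(V(\gamma[0,\ell_i]))$ for all $i$. If $\gamma(\ell_K)=s$, the plan ends at $s$.
\end{lemma}
\begin{proof}
Consider a region that is not seen from $s$ but is partly seen by $\gamma[0,\ell_K]$. Take the least $i$ for which $\gamma[0,\ell_i]$ sees a point $x$ of it. Then $\gamma[\ell_{i-1},\ell_i]$ meets a window of $x$, and we assign this window to $i$. It suffices to make $\omega_i$ meet the finitely many windows assigned to $i$.

The lines joining a vertex $r$ to the other vertices divide the directions at $r$ into sectors. In a sector that enters $P$, all rays first hit the same edge, and so they sweep a triangle $\Delta\subseteq P$ with apex $r$. There are $O(n^2)$ such triangles, each a union of cells. Every window is the intersection of one of them with a line through its apex.

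Fix $i$ and $\Delta$. A maximal stay of $\gamma[\ell_{i-1},\ell_i]$ in $\Delta$ begins on one of the two legs at $r$, or at time $\ell_{i-1}$. Among the assigned windows of $\Delta$ met by stays that begin on a given leg, take the one making the largest angle with that leg. Mark the beginning of such a stay that meets it, and the time of meeting. Do this for both legs. For a stay beginning at $\ell_{i-1}$, mark times at which it meets the two angularly extreme windows among those it meets. Now every assigned window of $\Delta$ has a line that weakly separates two marked points of one stay. Mark also $\ell_{i-1}$ and $\ell_i$.

For each marked point $p$, in order of time, let $\omega_i$ take a shortest path to a fixed corner of $\sigma(p)$ and then go around $\sigma(p)$. This costs $O(\eta)$ extra per mark, and $O(Kn^2\eta)\le\eps\ell_1$ in total. Between two marks of one stay in $\Delta$, all marked points lie in $\Delta$. So the corresponding part of $\omega_i$ lies in $\Delta$, and its convex hull contains both marked points. Being connected, this part meets every line that weakly separates the two points, and does so inside $\Delta$. Finally, $\sigma(s)=\{s\}$.\done
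\end{proof}

\subsection{Targets without a gate}\label{sec:witness}
A target without a gate may be seen from several sides of a hole. We certify all such targets by a bounded amount of information, which the algorithm can enumerate. This subsection is not needed when $h=0$.

Let $O,O'$ be distinct obstacles. Their complement on the sphere is a closed annulus containing $P$. We picture its universal cover as a horizontal strip, with a shift $\tau$ to the right generating the deck transformations, and we fix a lift $\tilde s$ of $s$. The preimage of $\A$, taken modulo $\tau^4$, is a finite graph $\A_{OO'}$ with four vertices above each vertex of $\A$. It can be built by counting, modulo $4$, signed crossings with a fixed segment from $O$ to $O'$.

A \textit{witness} is a vertex of one of the graphs $\A_{OO'}$. A walk in $\A$ from $s$ \textit{reaches} the witness if its lift from $\tilde s$ ends there. A witness \textit{forces} a window if every walk that reaches the witness meets the window. This can be tested by a graph search in $\A_{OO'}$.

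\begin{lemma}\label{lem:witness}
Given a plan with $L_K\le2\ell_K$, we can insert closed detours of total length at most $\eps|\omega_i|+\eps\ell_1/K$ into each phase $\omega_i$, and choose sets $Y_i$ of at most $y$ witnesses each, so that:
\begin{enumerate}
\item[(i)] each witness in $Y_i$ is reached by a prefix of the new plan that ends in phase~$i$;
\item[(ii)] each bridge that the old plan first meets in phase $i$ is forced by a witness in~$Y_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and $O,O'$, and lift the old plan to the strip, starting at $\tilde s$. The lifts of a bridge $c$ between $O$ and $O'$ are disjoint crosscuts of the strip. Let $c^+$ be the first one to the right of $\tilde s$, and write $R(\tilde c)$ for the closed part of the strip to the right of a lift $\tilde c$. The plan first meets $c$ on $c^+$ or on $\tau^{-1}c^+$. The two cases are mirror images. We treat the set $\mathcal C$ of bridges first met in phase $i$ at a point $\tilde z_c\in c^+$, and we write $z_c\in\omega_i$ for the projection of that point.

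Steps 1--3 select a few points of the strip so that every $R(c^+)$, $c\in\mathcal C$, contains one of them. Each selected point lies on some $g^+$ with $g\in\mathcal C$, and is joined to the lifted phase by a lifted segment of $P$, its \textit{spur}, which may have length zero.

\smallskip\noindent\textit{Step 1: crossing bridges.}
It suffices to consider those $c$ for which $R(c^+)$ is inclusion-minimal. Any two of these lifts cross, since otherwise their right sides would be nested. Let $H_c$ be the closed half-plane, bounded by the line of $c$, that corresponds to the right side of $c^+$, and let $\nu_c$ be its inner unit normal. Because $c^+$ and $d^+$ cross exactly once,
\begin{equation}\label{eq:side}
\text{a point of $c^+$ lies in $R(d^+)$ if and only if its projection lies in $H_d$.}
\end{equation}
Fix one point in each hole, and divide the bridges into classes according to which of these points lie in $H_c$. There are $O((h+1)^2)$ classes. We treat each separately.

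\smallskip\noindent\textit{Step 2: extreme points.}
Divide the unit circle into $J\ge8$ arcs of angle $\delta=2\pi/J$. For each endpoint $\nu$ of an arc, select a point $\tilde z_c$ that maximizes $\langle\nu,z_c\rangle$ in the class. Consider an arc with endpoints $\nu,\nu'$, and let $q,q'$ be the projections of their maximizers. The maximizers occur in order around a convex hull of points of $\omega_i$, so
\begin{equation}\label{eq:perimeter}
\sum_{\text{arcs}}|qq'|\le2|\omega_i| .
\end{equation}
By \eqref{eq:side}, a bridge $c$ with $\nu_c$ in this arc is already served unless $q,q'\notin H_c$. In that case call it \textit{remaining}.

Let $o$ be the intersection of the supporting lines with outer normals $\nu,\nu'$. All points $z_c$ lie in the wedge of angle $\pi-\delta$ that these lines bound. For remaining $d$, the function $\phi_d(z)=\langle\nu_d,o-z\rangle$ is nonnegative on the wedge, and $\phi_d(z_d)<\min\{\phi_d(q),\phi_d(q')\}$. Hence $q,q'\ne o$, and $z_d$ lies in the triangle $qoq'$. This triangle is obtuse at $o$, so $|oq|,|oq'|\le|qq'|$, and $\phi_d\le|qq'|\sin\delta$ on all of it. Thus $\langle\nu_d,z_d-z_c\rangle\le|qq'|\sin\delta$ for any remaining $c,d$. Choose coordinates in which $\nu$ points up. Then each such $H_d$ is an upper half-plane, and
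\begin{equation}\label{eq:height}
\text{the line of $d$ passes at most $|qq'|\tan\delta$ above $z_c$.}
\end{equation}

\smallskip\noindent\textit{Step 3: two spurs per arc.}
If only one bridge $c$ remains, select $\tilde z_c$. Suppose there are more. Their slopes are distinct. We use the following observation twice. If a triangle has its boundary in $P$, and its interior is above the line of one remaining bridge and below the line of another, then it lies in $P$. Indeed, by the definition of the classes its interior contains none of the fixed hole points, and so it contains no hole.

Let $o^*$ be the crossing of the bridges of least and greatest slope, and let $\xi$ be its abscissa. Any other remaining bridge $d$ crosses these two at abscissas on opposite sides of $\xi$, or at $o^*$. The triangle formed by the three lies in $P$. So $d$ has a point of abscissa $\xi$, and the vertical segment from that point to $o^*$ lies in $P$. By the observation again, for any remaining $c,d$, the triangle $\Delta_{cd}$ bounded by $c$, $d$ and the vertical line at $\xi$ lies in $P$.

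Consider the remaining bridges $d$ for which $z_d$ has abscissa at most $\xi$, and let $c$ have the least slope among them. If $z_c$ is strictly below the line of such a $d$, then $c$ and $d$ cross to the left of $z_c$. So the vertical segment from $z_c$ up to that line lies in $\Delta_{cd}$ and ends on $d$. Lifting $\Delta_{cd}$ at the crossing of $c^+$ and $d^+$ shows that the lift of this segment from $\tilde z_c$ ends on $d^+$. Take the longest of these segments as a spur and select its upper end. If there is none, select $\tilde z_c$. By \eqref{eq:side}, this point serves all the bridges under consideration. Those with $z_d$ to the right of $\xi$ are served symmetrically, using the greatest slope.

By \eqref{eq:perimeter} and \eqref{eq:height}, one class needs $O(J)$ points, with spurs of total length $O(|\omega_i|/J)$. There are $O((h+1)^4)$ choices of the pair of obstacles, the mirror case and the class. For a suitable $J=\Theta((h+1)^4/\eps)$, we select at most $y/3$ points in all, with spurs of total length at most $\eps|\omega_i|/6$.

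\smallskip\noindent\textit{Step 4: witnesses.}
Let $\tilde p$ be a selected point, with a spur that projects to $zp$. Choose at most three corners of $\sigma(p)$ whose convex hull contains $p$. Lift $\sigma(p)$ at $\tilde p$, and put the lifts $\tilde u$ of these corners, modulo $\tau^4$, into $Y_i$.

The edge of $\omega_i$ through $z$ lies in a cell. For each $u$, leave $\omega_i$ at an end of this edge. Follow the line of the edge, and then the boundary of the cell, to a corner $v$. Follow the shortest path homotopic to the chain $v,z,p,u$, and return the same way. This detour lies in $\A$ and has length at most $2|zp|+O(\eta)$. Its lift turns back at $\tilde u$, and it does not change the lift of the rest of the plan. This proves (i) and the length bound.

For (ii), let $c\in\mathcal C$, and let $\tilde p\in R(c^+)$ be a selected point, lying on $g^+$. A cell that meets $c$ anywhere except at the polygon vertex $r$ of $c$ lies in the triangle $\Delta$ of $c$ from the proof of Lemma~\ref{lem:round}. So the lifted cell $\sigma(p)$ misses $c^+$, touches it only at its corner $r$, or meets $R(c^+)$ in its intersection with a half-plane. In each case one of the chosen corners $\tilde u$ lies in $R(c^+)$.

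Next, $\tau\tilde s$ lies in $R(g^+)$ but not in $R(\tau c^+)$, so $g^+$ has a point outside $R(\tau c^+)$. A lifted segment meets at most one lift of $c$. Applying this to $g^+$ and then to $\tilde p\tilde u$ gives $\tilde p\notin R(\tau^2c^+)$ and $\tilde u\notin R(\tau^3c^+)$. A walk that reaches this witness lifts to a path from $\tilde s$ to some $\tau^{4k}\tilde u$. That path meets $c^+$ if $k\ge0$, and meets $\tau^{-1}c^+$ if $k<0$. So the witness forces $c$.\done
\end{proof}

\subsection{Targets with a gate}
Fix one gate for each target that has any, and give it the probability of that target. Consider the gates with both ends on an obstacle $O$, and orient $\partial O$. For such a gate $c$, the set $F_c\cap\partial O$ is an arc, and we call its first point the \textit{foot} of $c$. List these gates as $c_1,\dots,c_m$ in the order of their feet along $\partial O$. Gates with a common foot have nested sets $F_c$, and we list larger sets first.

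A \textit{sweep} for $O$ is a walk in $\A$ that carries a nondecreasing counter with values in $\{0,\dots,m\}$. A step along an edge $e$ that raises the counter from $a$ to $a'$ \textit{collects} the gates $c_j$ with $a<j\le a'$ and $e\cap F_{c_j}\neq\emptyset$. No gate is collected twice, and what a step collects depends on that step alone. By Lemma~\ref{lem:windows}, a sweep inside $G_i$ collects only gates of targets that $G_i$ sees. The next lemma shows that one sweep can collect all of them.

\begin{lemma}\label{lem:sweep}
Let $G$ be a connected subgraph of $\A$ that contains $s$ and has an edge. Let $W$ be the boundary walk of the face of $G$ that contains $O$. Some sweep that goes once around $W$, and then repeats its first edge, collects every gate $c_j$ that $G$ meets.
\end{lemma}
\begin{proof}
Remove a small disk from $O$, and join it to the distinct feet by disjoint spokes inside $O$. The rest of the face is an annulus between the disk and $W$. For each gate that $G$ meets, its \textit{link} follows the spoke to its foot, and then follows the gate up to the first point of $G$.

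Unroll the annulus into a strip, and parametrize its side $W$ by the reals, increasing in the direction of $\partial O$. Index the lifted links by the integers, repeating the order of the gates periodically. Let $a_j$ be the position where link $j$ ends, and let $F_j$ be the set $F_c$ of its gate. The point at $a_j$ lies in $F_j$. We claim that if $i<j$ and $a_i>a_j$, then the point at $a_i$ lies in $F_j$ too.

Links with the same foot coincide or share only their spoke, and by our rule for ties their ends are in order. So links $i$ and $j$ have different feet. Link $i$ starts before link $j$ and ends after it. It therefore passes from the earlier side of link $j$ to the later side at a point outside $G$, and this point must be a crossing of the two gates. There the later side of link $j$ is $F_j$. The gates do not meet again, so the rest of link $i$ lies in $F_j$. This proves the claim.

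Put $p_j=\max_{i\le j}a_i$. This sequence is nondecreasing and advances by one turn of $W$ per period. By the claim, the point at $p_j$ lies in $F_j$. Follow $W$ through one period of the positions $p_j$, beginning with the lowest numbered gate that $G$ meets. On each edge, raise the counter to the largest number of a gate whose position $p_j$ has been reached.\done
\end{proof}

\subsection{Making the plan shallow}
Take the plan and the witnesses produced by Lemma~\ref{lem:witness}, so that $L_K\le3\ell_K$. Its \textit{terminals} are the ends of its phases and the vertices of $\A$ below the witnesses. There are at most $\kappa=K(y+1)+1$ of them. A walk $\omega'$ in $\A$ is a \textit{substitute} for a phase $\omega$ if:
\begin{enumerate}
\item[(a)] it has the same start and end as $\omega$;
\item[(b)] it meets every window that $\omega$ meets;
\item[(c)] every walk between terminals in the graph traced by $\omega$ is homotopic in $P$, with fixed ends, to a walk in the graph traced by $\omega'$.
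\end{enumerate}
This relation is reflexive and transitive. If every phase is replaced by a substitute, then $G_i$ still meets all the gates it met. By (c), it also still contains a walk reaching each witness of $Y_i$.

\begin{lemma}\label{lem:shallow}
The phases have substitutes for which each $L_i$ grows by at most $\eps\ell_1$, and the dual of the plane graph $G_K$ has diameter at most $D=\poly(K,h,1/\eps,\log\rho)$.
\end{lemma}
\begin{proof}
First replace each phase by a shortest substitute, and let $G=G_K$. A face of $G$ that contains an obstacle is a \textit{root}, so there are at most $h+1$ roots. The \textit{depth} of a face is its dual distance from the nearest root. For $j\ge1$, let $B_j$ be the set of edges between depths $j-1$ and $j$, and let $I_j$ be the set of edges with depth at least $j$ on both sides. Then $B_{j+1}$ and $I_{j+1}$ are disjoint subsets of $I_j$.

\smallskip\noindent\textit{Nets.}
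Fix $j$. Call a face $\Omega$ of the plane graph $B_j$ \textit{deep} if it is made of faces of $G$ of depth at least $j$. It is then an open subset of $P$. Each edge of $B_j$ borders exactly one deep face, and $I_j$ consists of the edges of $G$ inside deep faces.

Each inner component of $\partial\Omega$ encloses a face of depth $j-1$. That face is joined to a root by a dual path avoiding $B_j$, so the component encloses a hole. Hence there are at most $h$ inner components. Start at the lexicographically largest vertex of each inner component, and at each terminal in $\Omega$. From each of these points, follow a line of $\A$ in the lexicographically increasing direction until it hits $\partial\Omega$. Let $\net(\Omega)\subseteq\A$ be the union of $\partial\Omega$ and these at most $h+\kappa$ segments. It is connected, since each inner component is joined to a component with a larger top vertex. Each segment has length at most $|\partial\Omega|$, so
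\begin{equation}\label{eq:net}
\sum_{\Omega}|\net(\Omega)|\le(1+h+\kappa)|B_j| .
\end{equation}

\smallskip\noindent\textit{Rerouting.}
Let $\omega$ be a phase. For each deep face $\Omega$ in which $\omega$ uses an edge, replace every maximal piece of $\omega$ inside $\Omega$ by a path in $\net(\Omega)$ with the same ends, and add two copies of $\net(\Omega)$. Delete pairs of parallel edges until each multiplicity is $1$ or $2$. The resulting multigraph is connected and has the same vertices of odd degree as $\omega$. So it has an Euler trail $\omega^j$ with the same ends as $\omega$, and by \eqref{eq:net},
\begin{equation}\label{eq:reroute}
|\omega^j|\le|\omega|-|\omega\cap I_j|+2(1+h+\kappa)|B_j| .
\end{equation}
The walk $\omega^j$ is a substitute for $\omega$. For (b), a window has its ends on $\partial P$, so if it meets $\Omega$ then it meets $\partial\Omega$. For (c), the faces of the connected graph $\net(\Omega)$ inside $\Omega$ are open disks contained in $P$. So any path in the closure of $\Omega$ with both ends on the net can be deformed into the net.

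\smallskip\noindent\textit{Decay.}
Put $\beta=2K(1+h+\kappa)$. The phases are shortest substitutes, so $|\omega^j|\ge|\omega|$. Summing \eqref{eq:reroute} over the phases gives $|I_j|\le\beta|B_j|$ for every $j$. Therefore
\[
|I_j|\ge|I_{j+1}|+|B_{j+1}|\ge(1+1/\beta)|I_{j+1}| .
\]
Since $|I_1|\le3\ell_K$ and $|B_{j+1}|\le|I_j|$, there is a $k=O(\beta\log(\beta\rho/\eps))$ with $\beta|B_k|\le\eps\ell_1$. Replace every phase $\omega$ by $\omega^k$. By \eqref{eq:reroute}, each $L_i$ grows by at most $\eps\ell_1$.

The new plan lies in the graph $G'$ obtained from $G$ by deleting $I_k$ and adding the nets of level $k$. The faces of depth less than $k$ are unchanged. From any other face of $G'$, a generic ray reaches one of them after crossing at most $h+\kappa+1$ edges. So the dual of $G'$, which is connected, is covered by $h+1$ balls of radius $k+h+\kappa$. Its diameter is at most $D=(h+1)(2(k+h+\kappa)+1)$. Passing to a subgraph only merges faces, and so does not increase this diameter.\done
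\end{proof}

\subsection{The dynamic program}
We search for a plan together with its sweeps and its walks to the witnesses. Each of these walks runs on its own \textit{track}. A track has an index $i\le K$, a set of states, and moves between states. Each state is located at a vertex of $\A$, and each move runs along an edge of $\A$. Let $m_\A$ be the number of edges of $\A$, and put $\zeta=\eps\ell_1/(2Km_\A)$. For each $i$ we use the following tracks.
\begin{itemize}
\item One \textit{phase track}. A state is a vertex with an integer clock between $0$ and $(1+6\eps)\ell_i/\zeta$. A move along $e$ advances the clock by $\lceil|e|/\zeta\rceil$.
\item One \textit{sweep track} for each obstacle. A state is a vertex with a counter, and a move is a step of a sweep. Its \textit{reward} is $w_i$ times the probability it collects. Moves on other tracks have no reward.
\item At most $y$ \textit{witness tracks}. The states and moves of each are the vertices and edges of some $\A_{OO'}$.
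\end{itemize}
There are at most $Q=K(h+y+2)$ tracks.

A \textit{frame} specifies the witness tracks, and an initial and a final state for every track. The first phase track must start at $s$ with clock $0$. Each later phase track must start with the final vertex and clock of its predecessor. Witness tracks start at $\tilde s$, and we write $Y_i$ for the final states of those of index $i$. The \textit{credit} of the frame is $\sum_iw_i\pi_i$, where $\pi_i$ is the total probability of the targets that have no gate and have a bridge forced by a witness in $Y_1\cup\dots\cup Y_i$.

A \textit{bundle} is an edge of $\A$ together with at most four moves along it on each track. If it contains any move of index $i$, it must contain a phase move of index at most $i$. We use integer vectors with one coordinate for each state of each track. The \textit{boundary} of a move is its head minus its tail. Boundaries and rewards extend additively to bundles and to multisets of bundles. A multiset of bundles \textit{realizes} a frame if its boundary is the sum over the tracks of the final state minus the initial state.

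Call a multiset \textit{narrow} if it has at most $m_\A$ bundles, and these can be placed at the leaves of a binary tree so that the boundary of every subtree has $1$-norm at most $b=40Q(D+1)$. The empty multiset is narrow.

\begin{lemma}\label{lem:dp}
\begin{enumerate}
\item[(i)] Every realization of a frame yields a plan with $L_i\le(1+6\eps)\ell_i$ for all $i$, whose value is at least the credit plus the reward.
\item[(ii)] For every plan with $L_i\le(1+\eps)\ell_i$ for all $i$, some frame has a narrow realization whose credit plus reward is at least the value of the plan. Its last phase track ends where the plan ends.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On each track, the moves decompose into a walk from the initial to the final state and some cycles. Phase tracks have no cycles, because the clock increases strictly. So all phase moves together form a plan with the stated lengths. By the condition on bundles, every move of index $i$ runs along an edge of $G_i$. On a sweep track, a cycle has a constant counter and earns nothing. So the reward of index $i$ counts distinct targets that have gates and are seen by $G_i$. Each witness in $Y_1\cup\dots\cup Y_i$ is reached inside $G_i$, so $G_i$ also sees the targets counted by $\pi_i$. These have no gates, so nothing is counted twice.

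(ii) Apply Lemmas~\ref{lem:witness} and~\ref{lem:shallow}. The new plan has $L_i\le((1+\eps)^2+2\eps)\ell_i\le(1+5\eps)\ell_i$. For each $i$, take the sweeps of Lemma~\ref{lem:sweep} in $G_i$, or empty sweeps if $G_i$ has no edge. For each witness in $Y_i$, take a shortest walk in $G_i$ that reaches it. By Lemmas~\ref{lem:windows}, \ref{lem:witness}(ii) and~\ref{lem:sweep}, every target that the given plan sees by phase $i$ is collected by a sweep of index $i$ or counted in $\pi_i$. It remains to arrange these walks into a narrow multiset.

Split each vertex of $G_K$ into a small tree, respecting the cyclic order of its edges, to obtain a plane graph $\widehat G$ of maximum degree $3$. It has the same faces as $G_K$, and its dual has diameter at most $D$. So $\widehat G$ is $(D+1)$-outerplanar. A $k$-outerplanar graph has treewidth at most $3k-1$~\cite{bodlaender}, and branchwidth is at most treewidth plus one~\cite{rs}. Hence the edges of $\widehat G$ can be placed at the leaves of a rooted binary tree so that the edges of any subtree share at most $3(D+1)$ vertices with the other edges.

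Each of our walks can be run in $\widehat G$, changing no clock, counter or sheet on the new edges, so that it uses every edge at most four times.
\begin{itemize}
\item Run a phase through the small trees, delete pairs of traversals until each multiplicity is $1$ or $2$, and take an Euler trail. In $\A$, this keeps the ends and the edge set of the phase and does not lengthen it. Rounding lengths up then adds at most $2Km_\A\zeta=\eps\ell_1$ to each $L_i$, so the clocks stay in range.
\item A sweep follows a face boundary of the graph formed by $G_i$ and the trees at its vertices, and repeats one edge. It uses each edge at most three times.
\item A witness walk lifts to a simple path in $\A_{OO'}$. It therefore uses each vertex and each edge of $\A$ at most four times.
\end{itemize}
Group the moves on each edge of $G_K$ into a bundle. These bundles realize the frame given by the ends of the walks.

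Consider the edges of one subtree, and sum the boundaries of their moves with the states located at vertices of $\widehat G$. The terms cancel, except at the two ends of each track and at the at most $3(D+1)$ shared vertices. Each shared vertex contributes at most $12$ per track, so the sum has norm at most $b$. Contracting the small trees does not increase the norm, and makes the contribution of the new edges zero. Deleting their leaves gives the required binary tree.\done
\end{proof}

\subsubsection{Approximation algorithm}
For each vector $v$ of norm at most $b$, let $\Phi(v,1)$ be the largest reward of a bundle with boundary $v$, or $-\infty$ if there is none. For $2\le k\le m_\A$, compute
\[
\Phi(v,k)=\max\bigl\{\Phi(v',k')+\Phi(v-v',k-k') : 1\le k'<k,\ \|v'\|_1,\|v-v'\|_1\le b\bigr\}.
\]
This table, together with the empty multiset, gives a best narrow realization of every frame that has one. Choose the frame with the largest credit plus reward, and return its plan.

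\subsubsection{Running time}
The numbers of targets and of states are at most some $M=\poly(N,K,\rho,1/\eps)$. There are $M^{O(Q)}$ frames and bundles, and $M^{O(b)}$ table entries. All probabilities are rationals of polynomial bit length, and $\lceil|e|/\zeta\rceil$ can be computed exactly. The constructions in Lemmas~\ref{lem:round}--\ref{lem:shallow} are used only in the analysis. Combining Lemmas~\ref{lem:round} and~\ref{lem:dp}, and dividing $\eps$ by $6$, we obtain the following. Here $N$ includes the deadlines and weights.

\begin{theorem}\label{thm:deadlines}
In time $(N\rho)^{\poly(K,h,1/\eps,\log\rho)}$ we can compute a polygonal path in $P$ from $s$, with prefixes $\gamma_1,\dots,\gamma_K$, such that $|\gamma_i|\le(1+\eps)\ell_i$ for all $i$, and every route $\gamma^*$ satisfies
\[
\sum_iw_i\,\mu\bigl(P\setminus V(\gamma_i)\bigr)\le\sum_iw_i\,f_{\gamma^*}(\ell_i).
\]
If we compare only with routes for which $\gamma^*(\ell_K)=s$, we can also require $\gamma_K$ to end at $s$.
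\end{theorem}

\begin{corollary}\label{cor:quota}
Given a polygon with $h$ holes, a point $s$, a distribution $\mu$ with piecewise constant density and a rational quota $p\le1$, we can compute in time $N^{\poly(h,1/\eps)}$ a tour $\gamma$ through $s$ with $\mu(V(\gamma))\ge p$, whose length is at most $1+\eps$ times the least possible. The same holds for tours through $s$ that see all of $P$.
\end{corollary}
\begin{proof}
Assume $p>\mu(V(s))$, as otherwise the trivial tour is optimal. By Lemma~\ref{lem:scale}, the optimum is between $(p-\mu(V(s)))/\Lambda$ and $\Lambda$. Apply Theorem~\ref{thm:deadlines} for tours, with $K=1$ and with $\ell_1$ running over a geometric sequence of ratio $1+\eps$ that spans this range. Return the shortest result that meets the quota, and rescale $\eps$. For the last claim, take $p=1$ and $\mu$ uniform, and note that $V(\gamma)$ is closed.\done
\end{proof}

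\section{Minimizing Expected Time to See an Object}\label{sec:expected}
We first show that the number of holes has to be restricted, and then give the approximation scheme.

\subsection{Arbitrarily many holes}
\begin{theorem}\label{thm:hard}
For every constant $\alpha<4$, it is NP-hard to find a route with $E[T\mid\gamma]\le\alpha\,\OPT$ in a polygon with an unrestricted number of holes, even if $\mu$ is uniform.
\end{theorem}
\begin{proof}
In min-sum set cover, sets $S_1,\dots,S_k$ that cover $\{1,\dots,m\}$ are to be put in order. The cost is the average, over the elements, of the position of the first set containing the element. Approximating the minimum cost $a^*$ within any constant below $4$ is NP-hard~\cite{flt}. We encode sets by sight lines, as is usual for visibility problems with holes.

Let $M$ be a large constant, and put $w=1/(kM^2)$, $H=3k$ and $\theta=1/(100mkMH)$. Let $s=(0,0)$ and $p_j=(1+j/(kM),1)$. The \textit{corridor} $C_j$ is the Minkowski sum of the segment $sp_j$ and the square $[-w,w]^2$. For $e\in S_j$, the \textit{beam} $B_{je}$ is the triangle
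\[
\{p_j+(\lambda t,t):\ 0\le t\le U,\ 10e\theta\le\lambda\le(10e+1)\theta\}.
\]
Thus $t$ denotes the ordinate minus $1$, and we call it the level. Let $P$ be the union of all corridors and beams. The corridors are disjoint outside distance $O(1/M)$ from $s$. At levels $0<t\le2H$ the beams are pairwise disjoint, and $B_{je}$ meets no corridor except $C_j$.

The \textit{core} of $e$ is the set of points of level at least $\sqrt U$ that lie in all the beams $B_{je}$. At level $t$, both the union and the intersection of these beams have width within $1/M$ of $\theta t$. So for a sufficiently large $U=\poly(k,m)$, the cores are disjoint and each has probability at least $(1-1/(kM))/m$.

Visit the points $p_j$ in an optimal order, returning to $s$ in between. This route sees the whole of $P$ in time $O(k)$, and it sees the core of $e$ from the first $p_j$ with $e\in S_j$. Hence
\[
\OPT\le(1+O(1/M))\sqrt2\,(2a^*-1).
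\]

Conversely, suppose that a point $z$ of level at most $H$ sees a point of the core of $e$. For large $U$, the horizontal drift of the sight line per unit of level is within $\theta$ of $[10e\theta,(10e+1)\theta]$. Between levels $H$ and $2H$ the sight line stays in one beam $B_{je'}$, so its drift is also within $\theta$ of $[10e'\theta,(10e'+1)\theta]$. Hence $e'=e$. Further down, the sight line stays in this beam until it enters $C_j$. Being nearly vertical, it then leaves $P$ within distance $O(w)$. So $z$ lies in $B_{je}$, or in $C_j$ within distance $O(w)$ of $p_j$.

Say that a route \textit{visits} $j$ when it is in $C_j$ at level at least $-1/M$. Before time $H$, a route $\gamma$ sees nothing of the core of $e$ until it has visited some $j$ with $e\in S_j$. Before time $H$ it must also return to within $O(1/M)$ of $s$ between visits to different indices. Order the sets by their first visits before time $H$, put the other sets last, and let $a$ be the cost of this order. Since $H>\sqrt2(2k-1)$,
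\[
E[T\mid\gamma]\ge(1-O(1/M))\sqrt2\,(2a-1).
\]
So a route of ratio $\alpha\ge1$ yields an order with $a\le(1+O(1/M))\,\alpha\,a^*$. For large $M$ this ratio is below $4$.\done
\end{proof}

\subsection{A fixed number of holes}
Following Sitters~\cite{sitters}, we let the robot return to $s$ at widely spaced times and begin afresh. We choose the weights so that the searches between returns can be optimized independently.

\subsubsection{Approximation algorithm}
If $f_0=0$, the robot stays at $s$. Otherwise put
\[
t_0=\frac{\eps f_0^2}{2\Lambda},\qquad t_i=(1+\eps)^it_0,\qquad K=1/\eps^2 .
\]
By Lemma~\ref{lem:scale}, $t_0\le\eps\,\OPT$. For each offset $a\in\{1,\dots,K\}$, do the following.
\begin{itemize}
\item[(1)] Call $i\ge1$ a \textit{break} if $i\equiv a\pmod K$. Let $m$ be the first break with $t_m\ge\Lambda$. Cut $1,\dots,m$ after each break, into \textit{blocks} of at most $K$ indices.
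\item[(2)] Put $w_i=(2+\eps)t_i$ if $i$ is a break, and $w_i=\eps t_i$ otherwise.
\item[(3)] Apply Theorem~\ref{thm:deadlines} to each block, with deadlines $t_i$ and weights $w_i$. Let $v_i$ be the probability not seen by the prefix returned for deadline $t_i$.
\item[(4)] For each block in turn, follow its path and retrace it to $s$. Finish with the tour of Lemma~\ref{lem:scale}.
\end{itemize}
Return the route $\overline\gamma$ of the offset that minimizes $\sum_{i\le m}w_iv_i$.

\subsubsection{Running time}
Since $\log(\Lambda/t_0)$ is polynomial, there are $\poly(N,1/\eps)$ blocks. Within a block, $\rho\le(1+\eps)^K=2^{O(1/\eps)}$. So the total time is $N^{\poly(h,1/\eps)}$.

\subsubsection{Analyzing the approximation factor}
Waiting can only increase the detection time. We may therefore assume that, in a block ending with the break $j$, the outward and return trips each take time exactly $(1+\eps)t_j$. Let $T_i$ be the starting time of the block containing $i$, plus $(1+\eps)t_i$. Then $f_{\overline\gamma}(t)\le v_i$ for all $t\ge T_i$.

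If $i$ is not a break, then $T_{i+1}-T_i=(1+\eps)(t_{i+1}-t_i)$. If $i<m$ is a break, then $T_{i+1}-T_i=(1+\eps)(t_i+t_{i+1})$. In both cases the difference equals $(1+\eps)w_i$. After $T_m$, all of $P$ is seen within a further $(1+\eps)t_m+\Lambda\le(1+\eps)w_m$. Hence
\begin{equation}\label{eq:cost}
E[T\mid\overline\gamma]\le(1+\eps)t_1+(1+\eps)\sum_{i\le m}w_iv_i .
\end{equation}

Let $\gamma^*$ be any route. By Theorem~\ref{thm:deadlines}, $\sum_{i\le m}w_iv_i\le\sum_{i\le m}w_if_{\gamma^*}(t_i)$ for every offset. Since $f_{\gamma^*}$ is nonincreasing and $t_i-t_{i-1}=\eps t_i/(1+\eps)$,
\[
\sum_{i\ge1}t_if_{\gamma^*}(t_i)\le\frac{1+\eps}{\eps}\,E[T\mid\gamma^*].
\]
Each index is a break for exactly one offset. Averaging over the offsets shows that the chosen one satisfies
\begin{equation}\label{eq:average}
\sum_{i\le m}w_iv_i\le\Bigl(\eps+\frac2K\Bigr)\sum_{i\ge1}t_if_{\gamma^*}(t_i)\le(1+\eps)(1+2\eps)\,E[T\mid\gamma^*].
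\end{equation}
Take the infimum over $\gamma^*$. Then \eqref{eq:cost}, \eqref{eq:average} and $t_0\le\eps\,\OPT$ give
\[
E[T\mid\overline\gamma]\le(1+\eps)^2(1+3\eps)\,\OPT .
\]
Rescaling $\eps$ proves our main result.

\begin{theorem}\label{thm:main}
Given a polygon $P$ with $h$ holes, a starting point $s\in P$, a piecewise constant density for the position of the object, and $\eps>0$, we can compute deterministically, in time $N^{\poly(h,1/\eps)}$, a polygonal route $\overline\gamma$ with $E[T\mid\overline\gamma]\le(1+\eps)\,\OPT$ for visibility-based search with unlimited range. In particular, there is a polynomial-time approximation scheme for simple polygons and for every fixed $h$.
\end{theorem}

\paragraph{Remark} For fixed $\eps$ and $h$ polylogarithmic in $N$, the running time is quasi-polynomial. The exponent is large even for $h=0$, and the algorithm is not meant to be practical. We do not know whether a running time of the form $g(h,\eps)\,N^{O(1)}$ is possible, or what the best factor is when $h$ is unrestricted.

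\end{document}
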